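# Quantum causal discovery against white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central result of Costa and Shrapnel's *Quantum causal modelling* is that the graph of a faithful model is determined by its process matrix, and that its arrows are exactly the direct causes. Here the arrows are identified by a single test: one laboratory is a parent of another if and only if it can signal to it while all the others emit white noise. The proof takes a few lines and gives uniqueness of the graph at full strength. The published claim that a parent can signal *whatever* the other laboratories do is false, even on an open set of models. It is proved here with one change: an arbitrarily small amount of noise is added to their operations. The classical limit is also corrected and given a short proof.

## I. Introduction

### A. Why revisit causal discovery

An arrow in a causal graph has empirical content only if some experiment can detect it. For quantum systems, Costa and Shrapnel [1] express this in two statements about faithful Markov quantum causal models:

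- **Direct-cause theorem** ([1], Theorem 1). A laboratory is a direct cause of another if and only if it is its parent.
- **Uniqueness theorem** ([1], Theorem 2). Two faithful models with the same process matrix have the same graph.

Their argument expands the process matrix in a Hilbert–Schmidt basis, classifies the terms that a graph allows, and follows these terms through the local operations. However, terms can cancel in the last step. As a result, the 'if' half of the direct-cause theorem is false as printed, and no proof of it at full strength can exist.

### B. This work

The uniqueness theorem and the 'only if' half of the direct-cause theorem are proved here as stated. The 'if' half is refuted and then proved in a corrected form, under the original faithfulness hypothesis. The argument consists of a partial trace, an explicit pair of preparations, and the fact that a nonzero polynomial has finitely many roots. It needs no classification of terms, no causal ordering of the laboratories and no result of Ref. [1].

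The ingredients have precedents. Screening off by maximally noisy channels is used in Appendix A of Ref. [1], and the link between no signalling and an identity factor on an output goes back to Ref. [2]. The closest later work is by Giarmatzi and Costa [3], whose arrow test uses the same partial trace as below. Their algorithm finds a minimal graph without faithfulness, but it takes the output subsystems as given and first determines a causal order. Neither is needed here. Pairwise input–output tests are used in Ref. [4] to discover the order of a quantum comb. In the framework of Refs. [5, 6], faithfulness is defined by signalling through each mechanism, so the question of arbitrary surrounding operations does not enter the definition.

The polynomial step is in the spirit of Meek's genericity argument [7]. The first counterexample is a standard instance of context-specific independence [8]. Woodward's classical definition of direct cause [9] avoids it by asking for influence under *some* setting of the other variables. To my knowledge, its consequence for Ref. [1] has not been recorded.

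Section II gives the definitions and the counterexample, and Sec. III A contains the whole main proof. Section III B examines when the printed statement survives, and Sec. IV treats the classical limit.

## II. Quantum causal models

The definitions are those of Ref. [1]. All systems are finite dimensional, identity factors are often omitted, and $[\psi]:=|\psi\rangle\langle\psi|$.

### A. Laboratories and signalling

There are $n$ laboratories $L_j=I_j\otimes O_j$, each with an input and an output space. A *channel* in $L_j$ is a matrix $C\ge0$ with $\operatorname{tr}_{O_j}C=\mathbb 1^{I_j}$. An *instrument* is a set of positive matrices, called *events*, whose sum is a channel. A *process matrix* $W\geq 0$ assigns to events the probabilities

$$
P(M_1,\dots,M_n)=\operatorname{tr}\left[M_1\otimes\dots\otimes M_n\cdot W\right],\tag{1}
$$

which sum to one for every choice of instruments.

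Fix $k\ne h$. The statistics in $L_h$ depend on each other instrument only through its sum. A *background* is therefore defined as a list of channels $C=(C_j)_{j\ne k,h}$. If $L_k$ performs the channel $K$, an event $M$ in $L_h$ has probability

$$
P_C(M|K)=\operatorname{tr}\Big[K\otimes M\otimes\bigotimes_{j\ne k,h}C_j\cdot W\Big].\tag{2}
$$

**Definition 1 (Direct cause).** $L_k$ *signals to $L_h$ against $C$* if $P_C(M|K)\ne P_C(M|K')$ for some $K,K',M$. It is a *direct cause* of $L_h$ if it signals against every background.

This is Definition 3 of Ref. [1]. There $K$ is also arbitrary, which makes no difference: if two channels give different probabilities, every channel differs from one of them.

### B. Markov models and faithfulness

**Definition 2 (MQCM).** A *Markov quantum causal model* $\langle G,W\rangle$ has a directed acyclic graph $G$ on the laboratories and a space $S_e$ for each edge. The output of a laboratory with children is the product of the $S_e$ leaving it. The process matrix is

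$$
W=\bigotimes_{j=1}^nT_j^{PS_jI_j}\otimes\mathbb 1^{O_D},\qquad T_j\ge0,\qquad \operatorname{tr}_{I_j}T_j=\mathbb 1^{PS_j},\tag{3}
$$

where $PS_j$ is the product of the $S_e$ entering $L_j$, and $O_D$ collects the outputs of childless laboratories. The $T_j$ are called *mechanisms*.

As is implicit in Ref. [1], $S_e$ and $I_h$ have dimension at least two for every edge $e=(L_k,L_h)$.

**Definition 3 (Faithfulness).** For distinct subsystems $X_1,\dots,X_r$, the matrix $W$ *contains the type* $X_1\cdots X_r$ if $\operatorname{tr}[A_1\otimes\dots\otimes A_r\cdot W]\ne0$ for some traceless Hermitian $A_i$ on $X_i$. An MQCM is *faithful* if $W$ contains every type that occurs in some matrix of the form (3).

This is the Hilbert–Schmidt definition of Ref. [1], since the non-identity basis elements span the traceless matrices.

For an edge $e=(L_k,L_h)$, the type $S_eI_h$ can occur: take $T_h\propto\mathbb 1+A\otimes B$ with small nonzero traceless Hermitian $A,B$, and all other $T_j\propto\mathbb 1$. In a faithful model, therefore, each edge has traceless Hermitian $A,B$ with

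$$
\operatorname{tr}\left[A^{S_e}\otimes B^{I_h}\cdot W\right]\ne0.\tag{4}
$$

The main proof uses nothing else about faithfulness.

### C. Example: a parent that is not a direct cause

Take the graph $L_1\to L_3\leftarrow L_2$, with qubits $O_1,O_2,I_3$ and all other spaces trivial. Let the mechanism be an AND gate:

$$
W=\sum_{a,b=0}^1[a]^{O_1}\otimes[b]^{O_2}\otimes[a\cdot b]^{I_3}
=\tfrac12\mathbb 1+\tfrac14\left(\mathbb 1+Z_1+Z_2-Z_1Z_2\right)Z_3,\tag{5}
$$

where $Z=[0]-[1]$. The condition $\operatorname{tr}_{I_3}W=\mathbb 1$ allows only the types $1$, $I_3$, $O_1I_3$, $O_2I_3$ and $O_1O_2I_3$. All five appear, so the model is faithful.

If $L_2$ prepares $[0]$, the other two laboratories are left with

$$
\operatorname{tr}_{O_2}\big([0]^{O_2}\,W\big)=\mathbb 1^{O_1}\otimes[0]^{I_3}.
$$

Thus $L_3$ receives $[0]$ whatever $L_1$ does. **The parent $L_1$ is not a direct cause of $L_3$**, contrary to Theorem 1 of Ref. [1]. The published proof assumes that the term $Z_1Z_3$ survives every background, but here it is cancelled by $-Z_1Z_2Z_3$.

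## III. Causal discovery

### A. Discovery against white noise

In the *white-noise background* $N$, each laboratory discards its input and emits the maximally mixed state: $N_j=\mathbb 1/d_{O_j}$. Adding noise to a background $C$ gives the background

$$
C^\varepsilon_j=(1-\varepsilon)C_j+\varepsilon N_j,\qquad 0\le\varepsilon\le1 .
$$

**Theorem 1.** *For distinct laboratories $L_k,L_h$ of a faithful MQCM, the following are equivalent.*

*(a) $L_k$ is a parent of $L_h$.*

*(b) $L_k$ signals to $L_h$ against $N$.*

*(c) For every background $C$, $L_k$ signals to $L_h$ against $C^\varepsilon$ for all but at most $n-2$ values of $\varepsilon$, and hence for all sufficiently small $\varepsilon>0$.*

*The implication (b)⇒(a) holds without faithfulness.*

*Proof.* By Eq. (2), $P_N(M|K)=c\operatorname{tr}[K\otimes M\cdot W]$ for a constant $c>0$.

(b)⇒(a). Suppose that $L_h$ is not a child of $L_k$. Then $K\otimes M$ is the identity on the input of each child $L_j$ of $L_k$, so tracing out that input replaces $T_j$ by $\mathbb 1$. This leaves $K$ as the only factor acting on $O_k$, so tracing out $O_k$ replaces $K$ by $\mathbb 1$. Hence $P_N(M|K)$ does not depend on $K$.

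(a)⇒(b). Take $A,B$ from Eq. (4), rescaled to operator norm one, and put

$$
K_\pm=\frac{\mathbb 1\pm A}{d_{O_k}},\qquad M_\pm=\frac{\mathbb 1\pm B}{2d_{O_h}} .
$$

These matrices are positive. Each $K_\pm$ is a channel because $\operatorname{tr}A=0$, and $\{M_+,M_-\}$ is an instrument. Since

$$
\sum_{s,t=\pm}st\,P_N(M_t|K_s)=\frac{2c}{d_{O_k}d_{O_h}}\operatorname{tr}[A\otimes B\cdot W]\ne0,
$$

it follows that $P_N(M_t|K_+)\ne P_N(M_t|K_-)$ for some $t$.

(b)⇒(c). Let $K,K',M$ witness (b). The difference $P_{C^\varepsilon}(M|K)-P_{C^\varepsilon}(M|K')$ is a polynomial in $\varepsilon$ of degree at most $n-2$. It is nonzero at $\varepsilon=1$, so it has at most $n-2$ roots.

(c)⇒(b). Take $C=N$, for which $C^\varepsilon=N$. ∎

A direct cause signals against $N$ in particular, so it is a parent in any MQCM. This is the 'only if' half of the direct-cause theorem. The implication (a)⇒(c) is the corrected 'if' half. The uniqueness theorem is also immediate.

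**Corollary 2.** *If $\langle G,W\rangle$ and $\langle G',W\rangle$ are faithful MQCMs, then $G=G'$.*

*Proof.* Both edge sets are given by condition (b), which refers only to $W$ and the laboratories. This holds even if the two models split the outputs into subsystems differently. ∎

### B. When the noise can be removed

The rest of this section is not needed for Theorem 1. It shows how much of the printed statement, the case $\varepsilon=0$, can be retained.

For an edge $e=(L_k,L_h)$, write $PS_h=S_e\otimes R$, where $R$ is the product of the spaces of the other edges entering $L_h$. A state $\beta$ on $R$ *blocks* $e$ if $\operatorname{tr}_R[\beta\,T_h]=\mathbb 1^{S_e}\otimes\tau^{I_h}$ for some $\tau$. Appendix A proves the following.

**Theorem 3.** *Let $e=(L_k,L_h)$ be an edge of an MQCM. If no state blocks $e$, then $L_k$ is a direct cause of $L_h$. If a state that is a product over the edges blocks $e$, then it is not.*

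When $L_h$ has one parent, $R$ is trivial and Eq. (4) excludes blocking, so the printed statement holds for that edge. When $L_h$ has two parents, Theorem 3 is an exact criterion.

One might hope that blocking requires fine tuning. Appendix B shows otherwise.

**Theorem 4.** *For the graph $L_1\to L_3\leftarrow L_2$ and suitable dimensions, there is a non-empty open set of faithful models in which $L_1$ is not a direct cause of $L_3$.*

Hence no stronger notion of faithfulness that still holds for almost all models can restore the printed statement.

## IV. Classical limit

Theorem 5 of Ref. [1] concerns instruments with setting $i_j$ and outcome $x_j$ of the form

$$
M_{x_j|i_j}=E_{x_j|i_j}^{I_j}\otimes\omega_{j,x_j}^{O_j},\tag{6}
$$

where $E_{x|i}=\sum_zP(x|z,i)[z]$ is a diagonal POVM and $\omega_{j,x}=\sum_oP(o|x)[o]$ is a diagonal state. It asserts the classical causal Markov condition

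$$
P(x_1,\dots,x_n|i_1,\dots,i_n)=\prod_jP(x_j|pa_j,i_j),\tag{7}
$$

where $pa_j$ lists the outcomes of the parents of $L_j$.

A hypothesis is missing. Take $L_2\leftarrow L_1\to L_3$ with identity qubit mechanisms. Let $L_1$ have a single outcome and emit $\frac12([00]+[11])$, and let both children measure in the computational basis. Then $x_2=x_3$ is a uniform bit, whereas Eq. (7) would make $x_2$ and $x_3$ independent.

It suffices to require independent preparations on the outgoing edges, given the outcome. Diagonality is then unnecessary.

**Theorem 5.** *In an MQCM, take instruments of the form (6) with arbitrary POVMs and states. Suppose that, for each laboratory with children, $\omega_{j,x}=\bigotimes_e\omega_{e,x}$ is a product of states over the outgoing edges. Then Eq. (7) holds.*

*Proof.* The trace of a tensor product is the product of the traces. Thus Eq. (1) is the product over $j$ of

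$$
P(x_j|pa_j,i_j):=\operatorname{tr}\Big[\Big(\bigotimes_{e=(L_k,L_j)}\omega_{e,x_k}\Big)\otimes E_{x_j|i_j}\cdot T_j\Big],
$$

with each childless output contributing $\operatorname{tr}\omega_{j,x_j}=1$. These factors are non-negative, and they sum to one over $x_j$ because $\operatorname{tr}_{I_j}T_j=\mathbb 1$. ∎

## V. Conclusions

Each arrow of a faithful quantum causal model can be detected with two preparations and a binary measurement, while the other laboratories emit white noise. This test determines the graph. Other backgrounds can switch an arrow off, even in generic models, but an arbitrarily small amount of noise switches it on again.

## Appendix A: Proof of Theorem 3

Suppose that no state blocks $e$, and fix a background $C$. Let $L_k$ discard its input and use $K=\rho^{S_e}\otimes\omega$, where $\rho$ is a variable state and $\omega$ is a fixed state on the rest of $O_k$. In $L_h$ take $M=E^{I_h}/d_{O_h}$ with $0\le E\le\mathbb 1$.

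Let $Y$ comprise all systems other than $S_e$, $R$ and $I_h$. Then $W=T_h\otimes V^Y$, and the product of the local operations is $\rho\otimes E\otimes X^{RY}$, with $V,X\ge0$. Therefore

$$
P_C(M|K)=\operatorname{tr}[\rho\otimes\beta\otimes E\cdot T_h],\qquad
\beta:=\operatorname{tr}_Y\big[V^{1/2}XV^{1/2}\big]\ge0 .
$$

The matrix $\beta$ does not depend on $\rho$ or $E$, and setting $E=\mathbb 1$ gives $\operatorname{tr}\beta=1$. The allowed $\rho$ and $E$ span their matrix spaces. If the probability were independent of $\rho$ for every $E$, then $\beta$ would block $e$. Hence $L_k$ signals against $C$.

Now suppose that $\beta=\bigotimes_f\beta_f$ blocks $e$. Let every background laboratory discard its input and use a product state, with factor $\beta_f$ on each edge $f$ entering $L_h$. In Eq. (2), tracing out the background inputs replaces the corresponding mechanisms by identities. Tracing out $R$ replaces $T_h$ by $\mathbb 1^{S_e}\otimes\tau$. Only $K$ still acts on $O_k$, and $\operatorname{tr}_{O_k}K=\mathbb 1$. There is thus no signalling against this background. ∎

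## Appendix B: Proof of Theorem 4

Let $O_1$ and $I_3$ be qubits, with Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. Let $O_2$ have 18 basis states, labelled by $b=(s,\mu,\nu)$ with $s=\pm1$ and $\mu,\nu\in\{1,2,3\}$. All other spaces are trivial, so a model is a single mechanism $T$. Define $v_b(T)\in\mathbb R^9$ by

$$
v_b(T)_{pq}=\tfrac12\operatorname{tr}\big[\sigma_p^{O_1}\otimes[b]^{O_2}\otimes\sigma_q^{I_3}\cdot T\big].
$$

For the mechanism

$$
T_*=\sum_{s,\mu,\nu}[s,\mu,\nu]^{O_2}\otimes\tfrac12\big(\mathbb 1+s\,\sigma_\mu^{O_1}\otimes\sigma_\nu^{I_3}\big),
$$

these are the nine coordinate vectors and their negatives. Every unit vector $u\in\mathbb R^9$ has a coordinate of modulus at least $1/3$, so $u\cdot v_b(T_*)\ge1/3$ for some $b$.

Let $\mathcal U$ be the set of mechanisms with $\|v_b(T)-v_b(T_*)\|<1/3$ for all $b$. For $T\in\mathcal U$, every unit vector $u$ has $u\cdot v_b(T)>0$ for some $b$. No hyperplane then separates the origin from the convex hull of the $v_b(T)$, so $\sum_b\lambda_bv_b(T)=0$ for some probability distribution $\lambda$.

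Put $\beta=\sum_b\lambda_b[b]$. The matrix $\operatorname{tr}_{O_2}[\beta T]$ has no component $\sigma_p\otimes\sigma_q$, by the choice of $\lambda$. It has no component $\sigma_p\otimes\mathbb 1$, because $\operatorname{tr}_{I_3}T=\mathbb 1$. So $\beta$ blocks the edge from $L_1$, and by Theorem 3 that laboratory is not a direct cause of $L_3$.

Finally, the mechanisms form a convex set with non-empty interior in the affine space of Hermitian matrices satisfying $\operatorname{tr}_{I_3}T=\mathbb 1$. The relative neighbourhood $\mathcal U$ of $T_*$ therefore has non-empty interior. Each allowed type other than $1$ is absent only on a proper affine subspace. Removing these finitely many subspaces from the interior of $\mathcal U$ leaves the required open set. ∎
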